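\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Finding exact critical points of nonconvex polynomial\\ max-type functions with short descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask how many evaluations of a nonsmooth, nonconvex function are needed to find a critical point exactly. We consider finite maxima of polynomials and, more generally, largest eigenvalues of symmetric polynomial matrices on a convex body in $\R^n$. Suppose that the objective belongs to a known family with $D$ unknown real parameters, and that its characteristic polynomial has degree at most $N$ in these parameters. Given exact function values and any Lipschitz bound, our sampling method returns an exact critical point with probability one after $O(nD(1+\log N/\log(n+1)))$ evaluations. Thus the number of pieces enters only logarithmically. For $N\ge\max\{D^2,(n+1)^8\}$ the bound is optimal up to a constant, even if the oracle reveals an entire active piece. If the family is unknown, but the objective is of the above type and has a defining formula of length $s$, then $\poly(s)$ evaluations suffice. On a semialgebraic body, the output is a local minimizer after almost every linear perturbation of the objective, whereas local minimizers of the unperturbed problem can require exponentially many evaluations. Without max-type structure, no bounded number of evaluations suffices. For normalized Lipschitz functions with a formula of length $s$, we instead find a Goldstein $\eps$-critical point from $\poly(s)\log(1/\eps)$ values and gradients, which is optimal in $\eps$. All bounds count oracle calls, not arithmetic operations.
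\end{abstract}

\section{Introduction}\label{sec:intro}

Many nonsmooth objectives are maxima $f=\max_{k\in I}f_k$ of smooth selection functions. In black-box optimization the $f_k$ cannot be accessed individually, and an oracle call only yields information about a selection function that is active at the queried point. Gebken \cite{G22} proposed to collect this information in the \emph{second-order $\eps$-jet} and to minimize the maximum of the corresponding Taylor expansions. If the $f_k$ are quadratic, possibly nonconvex, and the entire jet over a large ball is available, then a single step finds a minimizer (\cite{G22}, Section 4.1). This is the nonsmooth counterpart of the finite termination of Newton's method. However, the jet has to be assembled one selection function at a time, and $I$ is often exponentially large. A sum of $m$ absolute values, for example, has $2^m$ selection functions. The question is whether finite termination is still possible at a polynomial cost when every oracle call is counted.

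The available results do not answer this question. For higher-order cutting-plane models, Gebken and Ulbrich \cite{GU26} prove local superlinear convergence under a growth condition. Their bound on the number of calls per model is $|I|$, and they report experiments in which it is attained (\cite{GU26}, Lemma 4.1 and Remark 4.2). The method of Lewis and Wylie \cite{LW19} converges quadratically near a nondegenerate minimizer, provided that it starts with one point for each active selection function. Exact solutions in oracle models are known for convex problems, with bounds that rely on rationality or on a condition measure \cite{GLS88,J20,DVZ26}. For general nonconvex Lipschitz functions, gradient sampling finds approximate critical points in the sense of Goldstein \cite{Go77} with $\poly(1/\eps)$ calls \cite{ZLJ20,DDL22}. A power of $1/\eps$ is necessary already for smooth functions in the plane \cite{V93}, and stronger notions of criticality can require exponentially many calls \cite{KS22}.

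We show that for polynomial selection functions, the cost of exact termination is governed by the length of a description of $f$, not by $|I|$. Suppose that $f=\max_{k\in I}p_k(\cdot,\theta)$ on a convex body $X\subseteq\R^n$. Here the $p_k$ are known polynomials of degree at most $\delta$ in an unknown parameter $\theta\in\R^D$, and some Lipschitz bound for $f$ is known. Let $N=\delta|I|$. With probability one, our method stops at an exact critical point after
\begin{equation}\label{eq:intro}
O\Big(nD\Big(1+\frac{\log N}{\log(n+1)}\Big)\Big)
\end{equation}
evaluations of $f$ (Theorem \ref{thm:main}). It needs no derivatives, convexity, growth condition or good initial point, and the count does not depend on $\theta$ or on the Lipschitz bound. The result also covers largest eigenvalues of symmetric polynomial matrices. If $X$ is semialgebraic, then after almost every linear perturbation of $f$, the output is a local minimizer (Theorem \ref{thm:local}). If the family is unknown, then $\poly(s)$ evaluations suffice for all functions of this type that have a defining formula of length $s$ (Theorem \ref{thm:size}).

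These results are sharp in three respects. First, for $N\ge\max\{D^2,(n+1)^8\}$ the bound \eqref{eq:intro} is optimal up to a constant, even for an oracle that returns all derivatives of an active selection function (Theorem \ref{thm:lower}). Second, without the perturbation, finding a local minimizer can take exponentially many calls (Theorem \ref{thm:lowerlocal}). In particular, \eqref{eq:intro} cannot be obtained by first identifying $f$ and then minimizing it. Third, the max-type structure is essential, and convexity cannot replace it. For arbitrary $1$-Lipschitz functions with a formula of length $s$ and initial gap at most $1$, we show that $\poly(s)\log(1/\eps)$ values and gradients yield a Goldstein $\eps$-critical point, and that the logarithm is necessary (Theorems \ref{thm:nonmax} and \ref{thm:lipschitz}).

The idea is to use a model that contains pieces which have never been observed. We keep a weighted list of algebraic hypotheses about $f$, and let the model be the maximum of all pieces that are supported by a majority. By Helly's theorem, $n+1$ pieces certify that a minimizer of the model is critical. Each of them can be checked with one function value, which may be taken far away from the minimizer. If a check fails, then the total weight drops by a constant factor.

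Majority votes are the basis of the halving algorithm in learning theory \cite{L88}. Their combination with short certificates, and the greedy order of the checks that saves the factor $\log(n+1)$, are due to Moshkov \cite{M83} and Heged\H{u}s \cite{He95} for finite classes. Our classes are continua. To handle them, we measure hypotheses by dimension and degree, in the spirit of the B\'ezout counts of Heintz \cite{H83}. The use of linear perturbations to remove degeneracy from semialgebraic problems is familiar from \cite{DIL16}.

We stress that we work with exact real numbers and count only oracle calls. The list of hypotheses can be exponentially long, and the model is minimized globally. The method therefore determines how much information is needed, and it is not meant to be implemented as it stands. A polynomial running time is not to be expected, since computing a KKT point of an explicitly given quadratic function on a box is already CLS-complete \cite{FGHS24}.

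Section \ref{sec:prelim} fixes the oracle model and lists the tools we use. Section \ref{sec:model} introduces pieces, certificates and the majority model. Section \ref{sec:method} contains the method and its analysis. Section \ref{sec:limits} treats lower bounds and functions without max-type structure, and Section \ref{sec:conclusion} discusses open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X\subseteq\R^n$ is a \emph{convex body}, i.e., a compact convex set with nonempty interior, and $B_r(x)$ is the closed Euclidean ball. We call $f:\R^n\to\R$ \emph{locally weakly convex} if for every ball there is a $\rho>0$ such that $f+\frac\rho2\|\cdot\|^2$ is convex on this ball. Such a function is locally Lipschitz, its directional derivative $f'(y;\cdot)$ is convex, and for a suitable $\rho$,
\begin{equation}\label{eq:weak}
f(x)\ge f(y)+f'(y;x-y)-\tfrac\rho2\|x-y\|^2\qquad\forall x,y\in X.
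\end{equation}
A point $y\in X$ is \emph{critical} for $f$ on $X$ if $f'(y;x-y)\ge0$ for all $x\in X$. This is equivalent to $0\in\partial f(y)+N_X(y)$, where $\partial f$ is the Clarke subdifferential and $N_X$ is the normal cone \cite{C90}. For convex $f$, the critical points are the minimizers. For $v\in\R^n$ we write $f^v(x):=f(x)-v^\top x$.

A \emph{method} chooses each query point, and finally its output, as a function of the previous answers and of random choices. It \emph{solves} a problem on a class of functions with $q$ calls if, for every function in the class, it returns a solution after at most $q$ calls with probability one. On a finite class, the random choices of such a method can be fixed so that it succeeds for all members. Hence lower bounds for finite classes only have to be proved for deterministic methods.

Besides Helly's theorem and basic properties of semialgebraic sets, we use the following results.
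\begin{enumerate}[label=(F\arabic*)]
\item\label{F:bezout} \emph{B\'ezout's inequality} \cite{H83}. Let $V\subseteq\C^D$ be an irreducible variety and let $p$ be a polynomial of degree at most $N$ that does not vanish identically on $V$. Then the irreducible components of $V\cap\{p=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $N\deg V$.
\item\label{F:hanselka} \emph{Hanselka's theorem} \cite{Ha17}. Let $p\in\R[\tau,t]$ be monic in $t$, and assume that $p(\tau,\cdot)$ has only real roots for every $\tau\in\R$. Then $p(\tau,t)=\det(tI-M(\tau))$ for a symmetric matrix $M$ with entries in $\R[\tau]$.
\item\label{F:qe} \emph{Quantifier elimination} (\cite{BPR06}, Chapter 14). Consider a formula over the reals with a fixed number of quantifier blocks, $k$ variables and $m$ polynomials of degree at most $d$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(2md)^{\poly(k)}$. The new coefficients lie in the ring generated by the old ones.
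\item\label{F:signs} \emph{Sign conditions} (\cite{BPR06}, Chapter 7). A list of $m$ polynomials of degree at most $d$ attains at most $(2md)^{O(k)}$ sign vectors on $\R^k$.
\end{enumerate}

\section{Pieces and majority model}\label{sec:model}

In this section, we define the functions we consider and show that few of their pieces suffice to certify criticality. We then construct the model on which the method is based.

\subsection{Pieces and certificates}

\begin{definition}
A polynomial $Q\in\R[x,t]$, where $x=(x_1,\dots,x_n)$, is \emph{real-rooted} if it is monic of positive degree in $t$ and $Q(x,\cdot)$ has only real roots for every $x\in\R^n$. We denote the largest root by $\varphi_Q(x)$. A \emph{polynomial max-type function} is a function of the form $\varphi_Q$. A \emph{piece} is a real-rooted polynomial that is irreducible in $\R[x,t]$.
\end{definition}

The choice $Q=\prod_k(t-p_k(x))$ gives $\varphi_Q=\max_kp_k$. The choice $Q=\det(tI-A(x))$, with $A$ a symmetric polynomial matrix, gives $\varphi_Q=\lambda_{\max}(A)$. Functions of the latter form are closed under maxima and sums, by taking direct sums and Kronecker sums of the matrices. They also include Euclidean norms of polynomial maps. The half-and-half function used in \cite{G22} is an example.

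The irreducible factors of a real-rooted polynomial can be scaled to be monic in $t$, and then they are pieces. So every polynomial max-type function is the maximum of the functions $\varphi_Q$ of finitely many pieces $Q$.

\begin{lemma}\label{lem:weak}
Every polynomial max-type function is locally weakly convex.
\end{lemma}
\begin{proof}
Let $Q$ be real-rooted and let $q(x)$ be the sum of the squares of the roots of $Q(x,\cdot)$. This is a polynomial in $x$. Fix a ball $B$. For $x\in B$ and a unit vector $e$, \ref{F:hanselka} gives a symmetric polynomial matrix $M$ with $Q(x+\tau e,t)=\det(tI-M(\tau))$. The squares of the entries of $M(\tau)$ sum to $q(x+\tau e)$. Hence the degrees of the entries and the norm of $M$ on $[-1,1]$ are bounded independently of $x$ and $e$. Since all norms on a finite-dimensional space are equivalent, we have $\|M''(\tau)\|\le\rho$ on $[-1,1]$ for some $\rho$ that is independent of $x$ and $e$. Therefore
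\[
\varphi_Q(x+\tau e)+\tfrac\rho2\tau^2=\max_{\|u\|=1}\big(u^\top M(\tau)u+\tfrac\rho2\tau^2\big)
\]
is convex in $\tau\in[-1,1]$. So $\varphi_Q+\frac\rho2\|\cdot\|^2$ is locally convex along every segment in $B$, and thus convex on $B$.
\end{proof}

The next lemma is the reason why a single function value can identify a piece.

\begin{lemma}\label{lem:resultant}
Let $Q$ be a piece and let $G\in\C[x,t]$ be a polynomial that is not divisible by $Q$. Then for almost all $x\in\R^n$, the polynomials $Q(x,\cdot)$ and $G(x,\cdot)$ have no common root.
\end{lemma}
\begin{proof}
Common roots are real, and $Q$ fails to divide the real part or the imaginary part of $G$. So we may assume that $G$ is real. By Gauss's lemma, $Q$ and $G$ are coprime in $\R(x)[t]$. Hence $aQ+bG=r$ for some $a,b\in\R[x,t]$ and some nonzero $r\in\R[x]$. A common root can only exist where $r(x)=0$.
\end{proof}

Now let $\Q$ be a finite nonempty set of pieces and let $\T:=\max_{Q\in\Q}\varphi_Q$. We call $Q\in\Q$ \emph{essential} if $\varphi_Q=\T$ on some ball of positive radius in $X$. For $y\in X$ and $v\in\R^n$, a nonempty set $C\subseteq\Q$ is a \emph{certificate for} $(y,v)$ if
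\begin{equation}\label{eq:cert}
\varphi_Q(y)=\T(y)\quad\forall Q\in C,\qquad
\max_{Q\in C}\varphi_Q'(y;x-y)\ge v^\top(x-y)\quad\forall x\in X.
\end{equation}

\begin{lemma}\label{lem:helly}
If $y$ minimizes $\T^v$ on $X$, then there is a certificate for $(y,v)$ that consists of at most $n+1$ essential pieces.
\end{lemma}
\begin{proof}
The closed sets $\{x\in X:\varphi_Q(x)=\T(x)\}$ cover $X$, and those of the inessential pieces are nowhere dense. By continuity, $\T$ is the maximum over the essential pieces on all of $X$. For every essential $Q$ with $\varphi_Q(y)=\T(y)$, consider the set
\[
\{x\in X:\varphi_Q'(y;x-y)<v^\top(x-y)\},
\]
which is convex by Lemma \ref{lem:weak}. If these sets had a common point $x$, then $\T^v$ would decrease from $y$ in the direction $x-y$. So their intersection is empty. By Helly's theorem, at most $n+1$ of them already have an empty intersection.
\end{proof}

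A certificate is a first-order object. For most $v$, however, it also certifies local minimality. We say that a function $g$ has \emph{quadratic growth} at $y$ on $X$ if there is a $c>0$ with $g(x)\ge g(y)+c\|x-y\|^2$ for all $x\in X$ near $y$.

\begin{lemma}\label{lem:tilt}
Assume that $X$ is semialgebraic. Then all $v$ outside a nowhere dense set have the following property: If $y$ minimizes $\T^v$ on $X$ and $C$ is a certificate for $(y,v)$, then $(\max_{Q\in C}\varphi_Q)^v$ has quadratic growth at $y$ on $X$.
\end{lemma}
\begin{proof}
The function $\psi(v):=\max_{x\in X}(v^\top x-\T(x))$ is convex and semialgebraic. So it is $C^2$ on an open, dense, semialgebraic set $O$. Every minimizer of $\T^v$ on $X$ is a subgradient of $\psi$ at $v$. Thus, for $v\in O$, the unique minimizer is $y(v):=\nabla\psi(v)$. For $C\subseteq\Q$, let $O_C$ be the set of all $v\in O$ such that $C$ is a certificate for $(y(v),v)$. These finitely many sets are semialgebraic, so their boundaries are nowhere dense. It therefore suffices to consider an interior point $v_0$ of a set $O_C$.

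Let $g:=\max_{Q\in C}\varphi_Q$ and $y_0:=y(v_0)$, and choose $\rho>0$ such that $g$ satisfies \eqref{eq:weak}. The map $v\mapsto y(v)+(v-v_0)/\rho$ has the positive definite Jacobian $\nabla^2\psi(v)+I/\rho$. By the inverse function theorem, every $x\in X$ near $y_0$ can be written as
\[
x=y(v)+(v-v_0)/\rho\qquad\text{with } v\in O_C \text{ and } \|v-v_0\|\ge c\|x-y_0\|,
\]
where $c>0$ is a constant. By \eqref{eq:weak} and \eqref{eq:cert} at the point $y(v)$,
\begin{align*}
g^{v_0}(x)&\ge\T^{v_0}(y(v))+(v-v_0)^\top(x-y(v))-\tfrac\rho2\|x-y(v)\|^2\\
&=\T^{v_0}(y(v))+\tfrac1{2\rho}\|v-v_0\|^2 .
\end{align*}
Since $\T^{v_0}(y(v))\ge\T^{v_0}(y_0)=g^{v_0}(y_0)$, the claim follows.
\end{proof}

\subsection{Majority model}

The prior knowledge of our method is a class $\F$ of possible objectives. For a polynomial $P(x,t,\theta)$ we write $P_\theta:=P(\cdot,\cdot,\theta)$.

\begin{assum}\label{A1}
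The class $\F$ consists of polynomial max-type functions on $\R^n$. There are a polynomial $P\in\R[x,t,\theta_1,\dots,\theta_D]$ of degree at most $N\ge1$ in $\theta$ and, for each $f\in\F$, a parameter $\theta(f)\in\R^D$ such that
\begin{enumerate}[label=(A1.\arabic*),leftmargin=45pt]
\item\label{A11} $P_{\theta(f)}$ is not the zero polynomial and
\item\label{A12} $P_{\theta(f)}(x,f(x))=0$ for all $x\in\R^n$.
\end{enumerate}
\end{assum}

By \ref{A12}, every function value gives an algebraic equation for the unknown parameter. These equations need not determine the parameter, because they may all come from pieces that the remaining candidates have in common. The following definition records such pieces.

\begin{definition}
Let $V\subseteq\C^D$ be an irreducible variety. A piece is \emph{fixed on} $V$ if it divides $P_\theta$ for all $\theta\in V$. For $f\in\F$ with $\theta(f)\in V$, let
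\[
J(V,f):=\{Q: Q\text{ is fixed on }V\text{ and }\varphi_Q\le f\text{ on }\R^n\}.
\]
We call the pair $h=(V,J(V,f))$ a \emph{hypothesis} and say that it is \emph{true for} $f$. The \emph{ambiguity} $\Pi$ is the largest number of different hypotheses with the same variety $V$.
\end{definition}

By \ref{A11}, at most $\deg P$ pieces are fixed on the variety of a hypothesis, so $\Pi$ is finite.

\begin{example}\label{ex:family}
Suppose that $P_{\theta(f)}$ is real-rooted with largest root $f$ for all $f\in\F$. If $\theta(f)\in V$, then every piece that is fixed on $V$ satisfies $\varphi_Q\le f$. Hence $\Pi=1$. This covers the following families, where all polynomials have degree at most $\delta\ge1$ in $\theta$:
\begin{enumerate}[label=(\alph*)]
\item $f=\max_{k\in I}p_k(\cdot,\theta)$, with $P=\prod_k(t-p_k)$ and $N=\delta|I|$;
\item $f=\lambda_{\max}(A(\cdot,\theta))$ for a symmetric $m\times m$ polynomial matrix $A$, with $P=\det(tI-A)$ and $N=\delta m$.
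\end{enumerate}
The case $\Pi>1$ is only needed in Section \ref{subsec:size}.
\end{example}

To a hypothesis $h=(V,J)$ we assign the model and the weight
\[
\T_h:=\max_{Q\in J}\varphi_Q,\qquad w(h):=\deg V\cdot\Lambda^{\dim V},\qquad\text{where }\Lambda:=4(n+1)N\Pi
\]
and $\max\emptyset=-\infty$. Let $H$ be a finite nonempty list of hypotheses, possibly with repetitions, and let $w(H)$ be its total weight. A piece $Q$ is a \emph{majority piece} if the hypotheses $(V,J)\in H$ with $Q\in J$ have a total weight greater than $w(H)/2$. The \emph{majority model} is
\[
\T_H:=\max\{\varphi_Q:Q\text{ is a majority piece}\}.
\]
Unlike the maximum of the observed pieces, $\T_H$ need not lie below $f$.

A hypothesis that predicts a wrong value is refined as follows. Let $h=(V,J)$ and $(x,t)\in\R^n\times\R$. If $P(x,t,\cdot)$ vanishes identically on $V$, then $h$ has no \emph{successors} at $(x,t)$. Otherwise, its successors are all hypotheses whose variety is an irreducible component of $V\cap\{P(x,t,\cdot)=0\}$. By \ref{F:bezout}, their total weight is at most
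\begin{equation}\label{eq:succ}
\Pi\cdot N\deg V\cdot\Lambda^{\dim V-1}=\frac{w(h)}{4(n+1)}.
\end{equation}

\begin{lemma}\label{lem:sample}
Assume that $\F$ satisfies Assumption \ref{A1}. Let $f\in\F$ and let $H$ be a finite nonempty list of hypotheses. Then almost all $x\in\R^n$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item If a piece $Q$ occurs in $H$ and $\varphi_Q(x)=f(x)$, then $\varphi_Q\le f$ on $\R^n$.
\item If $\T_H(x)\ne f(x)$, then the hypotheses $h\in H$ with $\T_h(x)=f(x)$ have a total weight of at most $w(H)/2$.
\item If $h\in H$ is true for $f$ and $\T_h(x)\ne f(x)$, then some successor of $h$ at $(x,f(x))$ is true for $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f=\max_{Q\in\Q_f}\varphi_Q$ with a finite set $\Q_f$ of pieces. For every variety $V$ in $H$ and every $Q\in\Q_f$ that is not fixed on $V$, choose $\theta_{V,Q}\in V$ such that $Q$ does not divide $P_{\theta_{V,Q}}$. By Lemma \ref{lem:resultant}, almost all $x$ satisfy the following two conditions:
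\begin{enumerate}[label=(\roman*)]
\item different pieces that occur in $H$ or in $\Q_f$ have different values $\varphi_Q(x)$;
\item $P(x,\varphi_Q(x),\theta_{V,Q})\ne0$ for all pairs $(V,Q)$ as above.
\end{enumerate}
Fix such an $x$, let $t:=f(x)$, and choose $Q^*\in\Q_f$ with $\varphi_{Q^*}(x)=t$.

(a) By (i) we have $Q=Q^*$.

(b) Suppose that the hypotheses with $\T_h(x)=t$ carry more than half of the weight. By (i), all of them contain $Q^*$, so $\T_H(x)\ge t$. Every majority piece belongs to at least one of them, so $\T_H(x)\le t$. This contradicts $\T_H(x)\neq t$.

(c) Let $h=(V,J(V,f))$. Suppose that $P(x,t,\cdot)$ vanishes identically on $V$. By (ii), $Q^*$ is then fixed on $V$, so $Q^*\in J(V,f)$ and $\T_h(x)\ge t$. Since $\T_h\le f$, this gives $\T_h(x)=t$, a contradiction. Hence $P(x,t,\cdot)$ does not vanish identically on $V$. By \ref{A12}, $\theta(f)$ lies in a component $V'$ of $V\cap\{P(x,t,\cdot)=0\}$, and $(V',J(V',f))$ is the desired successor.
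\end{proof}

Part (a) turns one equality at one point into an inequality on all of $\R^n$. This is where the max-type structure is used.

\section{Sampling method}\label{sec:method}

In this section, we state the method and bound its number of oracle calls. We then show that it finds local minimizers of perturbed problems, and we remove the need to know a parametric family.

\subsection{Finite termination}

Each iteration computes a minimizer $y$ of the majority model and evaluates $f(y)$. Suppose first that $f(y)\ne\T_H(y)$. If $L$ is a Lipschitz constant of $f$ on $X$, we can choose a ball $U\subseteq X$ of positive radius such that
\begin{equation}\label{eq:ball}
|\T_H(x)-\T_H(y)|+L\|x-y\|<|f(y)-\T_H(y)|\qquad\forall x\in U.
\end{equation}
Then $f(x)\ne\T_H(x)$ for all $x\in U$, so a sample from $U$ refutes the model. (If $\T_H\equiv-\infty$, then $y$ and $U$ are arbitrary.)

If $f(y)=\T_H(y)$, we draw one sample for each piece of a certificate and check the samples in a \emph{greedy order} $x^1,\dots,x^r$. This means that, with
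\begin{equation}\label{eq:greedy}
H_0:=H,\qquad H_i:=\{h\in H_{i-1}:\T_h(x^i)=\T_H(x^i)\},
\end{equation}
the point $x^i$ maximizes $w(H_{i-1}\setminus H_i)$ among the samples that have not been placed yet. Computing this order requires no oracle calls. The resulting method is Algo.\ \ref{algo}. For the unperturbed problem, one sets $v=0$.

\begin{algorithm}[ht]
\caption{Majority sampling method}\label{algo}
\begin{algorithmic}[1]
\Require Class $\F$ as in Assumption \ref{A1}, convex body $X$, Lipschitz constant $L$ of $f$ on $X$, $v\in\R^n$.
\State Let $H$ be the list of all hypotheses with variety $\C^D$.
\State\label{s:min} Compute a minimizer $y$ of $\T_H^v$ on $X$ and evaluate $f(y)$.
\If{$f(y)\ne\T_H(y)$}
\State Set $r=1$ and draw $x^1$ uniformly from a ball $U$ as in \eqref{eq:ball}.
\Else
\State Choose a certificate $C$ for $(y,v)$ consisting of $r\le n+1$ essential majority pieces.
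\State For each $Q\in C$, draw a point uniformly from a ball in $X$ on which $\varphi_Q=\T_H$.
\State Put these points into a greedy order $x^1,\dots,x^r$.
\EndIf
\State Evaluate $f(x^1),f(x^2),\dots$ up to the first index $j$ with $f(x^j)\ne\T_H(x^j)$.
\State If there is no such index, stop and return $y$.
\State\label{s:update} Keep all $h\in H$ with $\T_h(x^i)=f(x^i)$ for $i=1,\dots,j$. Replace every other $h$ by its successors at $(x^i,f(x^i))$, where $i$ is the first index with $\T_h(x^i)\ne f(x^i)$.
\State Go to Step \ref{s:min}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume that $\F$ satisfies Assumption \ref{A1}. Let $f\in\F$ be $L$-Lipschitz on the convex body $X$ and let $v\in\R^n$. Then with probability one, Algo.\ \ref{algo} returns a critical point of $f^v$ on $X$ after at most
\begin{equation}\label{eq:bound}
n+2+\frac{3(n+3)}{\ln(n+3)}\Big(\ln\Pi+D\ln\big(4(n+1)N\Pi\big)\Big)
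\end{equation}
evaluations of $f$. For the families in Example \ref{ex:family}, this is the bound \eqref{eq:intro}.
\end{theorem}
\begin{proof}
Given the past, every sample has a density. So with probability one, all samples have the properties in Lemma \ref{lem:sample} with respect to the current list $H$. We assume this from now on.

\textbf{Part 1:} The initial list contains a hypothesis that is true for $f$. By Lemma \ref{lem:sample}(c), Step \ref{s:update} preserves this property. Hence $w(H)\ge1$ at all times, while initially $w(H)\le\Pi\Lambda^D$. Together with Lemma \ref{lem:helly}, this also shows that all steps are well-defined.

\textbf{Part 2:} Suppose that the algorithm stops. By \eqref{eq:ball}, this is only possible if $f(y)=\T_H(y)$. For each $Q\in C$, we then have $f=\T_H=\varphi_Q$ at the corresponding sample. Lemma \ref{lem:sample}(a) yields
\begin{equation}\label{eq:touch}
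\varphi_Q\le f\quad\text{and}\quad\varphi_Q(y)=f(y)\qquad\forall Q\in C.
\end{equation}
Hence $f'(y;\cdot)\ge\varphi_Q'(y;\cdot)$ for all $Q\in C$. By \eqref{eq:cert}, $y$ is critical for $f^v$ on $X$.

\textbf{Part 3:} Consider an iteration that does not stop. It makes $j+1$ calls, where $1\le j\le n+1$. The sublists $H_{i-1}\setminus H_i$ from \eqref{eq:greedy} are disjoint. Their weights are non-increasing in $i$, since the $H_i$ are nested and the order is greedy. So $w(H_{j-1}\setminus H_j)\le w(H)/j$.

A hypothesis that is kept agrees with $\T_H$ at $x^1,\dots,x^{j-1}$ and disagrees with it at $x^j$, so it lies in $H_{j-1}\setminus H_j$. By Lemma \ref{lem:sample}(b) at $x^j$, the kept hypotheses also have a total weight of at most $w(H)/2$. Using \eqref{eq:succ} for all other hypotheses, we see that the new list $H^+$ satisfies
\[
\frac{w(H^+)}{w(H)}\le\min\Big\{\frac12,\frac1j\Big\}+\frac1{4j}\le(j+1)^{-1/3}.
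\]
Since $k/\ln k\le(n+3)/\ln(n+3)$ for $2\le k\le n+2$, it follows that
\[
j+1\le\frac{3(n+3)}{\ln(n+3)}\big(\ln w(H)-\ln w(H^+)\big).
\]
We sum this inequality over the iterations and use Part 1. This shows that the algorithm stops, and that all iterations but the last together make at most $\frac{3(n+3)}{\ln(n+3)}\ln(\Pi\Lambda^D)$ calls. The last iteration makes at most $n+2$ calls.
\end{proof}

\subsection{Local minimizers}

A critical point may be a saddle point. But the output of Algo.\ \ref{algo} is a global minimizer of the model, so we can hope to apply Lemma \ref{lem:tilt}. The difficulty is that the final model depends on $v$ through the samples.

\begin{theorem}\label{thm:local}
In the setting of Theorem \ref{thm:main}, assume that $X$ is semialgebraic. Then for almost every $v\in\R^n$, with probability one, the output of Algo.\ \ref{algo} is a local minimizer of $f^v$ on $X$ with quadratic growth.
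\end{theorem}
\begin{proof}
Let $K\subseteq\R$ be the field generated by the coefficients of $P$, of a real-rooted polynomial for $f$ and of a description of $X$. Since $K$ is countable, the coordinates of almost every $v$ are algebraically independent over $K$. Fix such a $v$. With probability one, the coordinates of each sample are algebraically independent over the field generated by $K$, $v$ and the earlier samples. Then the coordinates of $v$ and of all samples are jointly algebraically independent over $K$. In particular, those of $v$ are algebraically independent over the algebraic closure $K'\subseteq\C$ of the field generated by $K$ and the samples.

The values of $f$ at the samples lie in $K'$, and the points $y$ are not used in Step \ref{s:update}. So the variety $V$ of every hypothesis in the final list is defined over $K'$. Its points with coordinates in $K'$ are Zariski dense. By \ref{A11}, one of them, say $\theta'$, satisfies $P_{\theta'}\ne0$. A piece that is fixed on $V$ is a factor of $P_{\theta'}$ that is monic in $t$, so its coefficients lie in $K'\cap\R$.

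For the final model $\T_H$, consider the set of all vectors that violate the property in Lemma \ref{lem:tilt}. This set is nowhere dense, and it is defined by a first-order formula with coefficients in $K'\cap\R$. By quantifier elimination, it is contained in the zero set of a nonzero polynomial over $K'\cap\R$. So it does not contain $v$. Thus $(\max_{Q\in C}\varphi_Q)^v$ has quadratic growth at $y$ on $X$, and by \eqref{eq:touch}, so does $f^v$.
\end{proof}

\subsection{Functions given by formulas}\label{subsec:size}

So far, the method has known the form of the objective, and only its parameters were hidden. We now assume that only the length of a description is known.

\begin{definition}
A function $f:\R^n\to\R$ has \emph{size at most} $s$, where $s\ge n$, if its epigraph is defined by a formula $\exists u\,\forall z\;\Phi(x,t,u,z)$ with vectors $u,z$ of real variables. Here $\Phi$ is a quantifier-free formula with at most $s$ symbols, each of which is a variable, a real constant, a parenthesis or one of $+,-,\cdot,\le,\wedge,\vee,\neg$.
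\end{definition}

For example, the following polynomial max-type functions have a size that is polynomial in the number of entries and gates in their data:
\begin{itemize}
\item worst cases $\max\{p(x,z):z\in\{0,1\}^m,\ c(z)\le0\}$ over a nonempty set of scenarios, where the polynomials $p$ and $c$ are given by arithmetic circuits;
\item optimal values $\max\{c(x)^\top z:Az\le b\}$ over a nonempty polytope, with polynomial costs $c$;
\item compositions of a ReLU network that represents a convex function with a polynomial map.
\end{itemize}

\begin{theorem}\label{thm:size}
The class of all polynomial max-type functions on $\R^n$ of size at most $s$ satisfies Assumption \ref{A1} with $D=s+1$ and $N,\Pi\le2^{\poly(s)}$. Hence, given only $s$, a convex body $X$ and a Lipschitz constant on $X$, Algo.\ \ref{algo} finds an exact critical point of every such function from $\poly(s)$ function values with probability one. If $X$ is semialgebraic, then Theorem \ref{thm:local} applies as well.
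\end{theorem}
\begin{proof}
\textbf{Part 1:} Replace the real constants in $\Phi$ by variables $\theta\in\R^s$. Up to the names of the bound variables, this leaves $2^{\poly(s)}$ formulas, which we call \emph{shapes}. Apply \ref{F:qe} to each shape and let $\mathcal P$ be the set of all resulting polynomials in $(x,t,\theta)$. Their number and their degrees are at most $2^{\poly(s)}$.

Let $f$ be given by one of the shapes with parameter $\theta$. Every point $(x,f(x))$ is a boundary point of the epigraph, so it is a zero of some $p_\theta$ with $p\in\mathcal P$ and $p_\theta\ne0$. Otherwise all signs would be constant near this point. So the product of $\{p\in\mathcal P:p_\theta\ne0\}$ satisfies \ref{A11} and \ref{A12} for $f$. Whether $p_\theta\ne0$ is decided by the sign of the sum of the squares of the coefficients of $p_\theta$, which is a polynomial in $\theta$. By \ref{F:signs}, only $m\le2^{\poly(s)}$ different products $P^1,\dots,P^m$ arise in this way. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $1,\dots,m$. Then
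\[
P:=\sum_{i=1}^m\ell_i(\theta_{s+1})P^i
\]
satisfies Assumption \ref{A1}, and its total degree is at most $2^{\poly(s)}$.

\textbf{Part 2:} Let $V$ be the variety of a hypothesis. The number and the degrees of the pieces that are fixed on $V$ are at most $\deg P$. For such a piece $Q$ and a given shape, the condition $\varphi_Q\le f$ reads
\[
\forall x,t,t':\quad\big(Q(x,t)=0\ \wedge\ f(x)\le t'\big)\ \Rightarrow\ t\le t'.
\]
By \ref{F:qe}, it is decided by the signs of $2^{\poly(s)}$ polynomials of degree $2^{\poly(s)}$ in $\theta\in\R^s$. We apply \ref{F:signs} to these polynomials for all fixed pieces at once, and sum over the shapes. This shows that there are at most $2^{\poly(s)}$ different sets $J(V,f)$.
\end{proof}

\section{Lower bounds and general Lipschitz functions}\label{sec:limits}

In this section, we examine the number of calls, the role of the perturbation and the role of the max-type structure.

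\subsection{Lower bounds for max-type functions}

For a finite maximum of polynomials, we consider the \emph{piece oracle}. At a point $x$, it returns the coefficients of one selection function that is active at $x$, but not its index. For quadratic selection functions, this is the information in a second-order Taylor expansion, as sampled in \cite{G22}.

\begin{theorem}\label{thm:lower}
Let $n,D\ge1$ and $N\ge\max\{D^2,(n+1)^8\}$. There is a class of convex piecewise affine $1$-Lipschitz functions that satisfies Assumption \ref{A1} with $\Pi=1$, on which finding a critical point in $B_1(0)$ requires at least
\[
\frac{nD\ln N}{12\ln(n+1)}
\]
calls of the piece oracle.
\end{theorem}
\begin{proof}
\textbf{Part 1:} Let $e_0,\dots,e_n$ be unit vectors that form a regular simplex, so that $e_i^\top e_j=-1/n$ for $i\ne j$. Let $\sigma(x):=\max_je_j^\top x$ and $\sigma_i(x):=\max_{j\ne i}e_j^\top x$. Then $\sigma(x)\ge\|x\|/n$. With $\beta:=1/(8n)$, define functions $g_a$ for words $a$ over $\{0,\dots,n\}$ by
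\[
g_\emptyset:=\sigma,\qquad
g_{(i,a)}(x):=\max\Big\{\sigma_i(x),\ -2\beta+\frac{\beta^2}2\,g_a\Big(\frac{x-e_i/2}\beta\Big)\Big\}.
\]
By induction, each $g_a$ is convex and $1$-Lipschitz with $g_a(0)=0$. So the second term in the maximum differs from $-2\beta$ by at most $\frac\beta2\|x-e_i/2\|$. In particular, it is smaller than $\sigma(x)$, which gives
\begin{equation}\label{eq:hide}
g_{(i,a)}(x)=e_j^\top x\qquad\text{whenever } e_j^\top x=\sigma(x)\text{ and }j\ne i.
\end{equation}
On $B_\beta(e_i/2)$ we have $\sigma_i\le-3\beta$, so there the second term is the larger one. By induction and convexity, $g_{(i,a)}$ has a unique minimizer, and it lies in the interior of $B_\beta(e_i/2)\subseteq B_1(0)$. These $n+1$ balls are disjoint. Hence different words of the same length have different minimizers.

\textbf{Part 2:} Consider the words of length $k$. An adversary fixes the letters one by one. Once a prefix is fixed, the objective is the maximum of known affine functions and a known rescaling of $g_b$, where $b$ is the rest of the word. So a call reduces to a call of $g_b$ at some point $u\in\R^n$. The adversary picks an index $j$ with $e_j^\top u=\sigma(u)$, excludes $j$ as the first letter of $b$, and answers according to \eqref{eq:hide}. After $n$ such calls, it fixes a letter that has not been excluded. After fewer than $nk$ calls in total, at least two words are consistent with all answers. So $nk$ calls are needed.

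\textbf{Part 3:} Let $k=D\kappa$ and $a=(i_1,\dots,i_k)$. Unrolling the recursion shows that $g_a$ is the maximum of the $nk+n+1\le2(n+1)k$ functions
\[
c_l+(\beta/2)^l\,e_j^\top\Big(x-\sum_{r=1}^l\beta^{r-1}e_{i_r}/2\Big),\qquad l=0,\dots,k.
\]
Here $c_l$ does not depend on $a$. For $l<k$, the index $j$ runs through $i_{l+1}+1,\dots,i_{l+1}+n$ modulo $n+1$, and for $l=k$ it runs through all indices. Split $a$ into $D$ blocks of length $\kappa$, and encode each block by one parameter in $\{1,\dots,(n+1)^\kappa\}$. By interpolation, each of the vectors $e_j$ and $e_{i_r}$ above is a polynomial of degree less than $(n+1)^\kappa$ in one parameter. So we are in the situation of Example \ref{ex:family}(a), and the degree of $P$ in $\theta$ is at most
\[
4D\kappa(n+1)^{\kappa+1}\le D(n+1)^{2\kappa+2}.
\]
Let $q:=\ln N/(4\ln(n+1))\ge2$ and $\kappa:=\lfloor q\rfloor-1\ge q/3$. Then this degree is at most $D\sqrt N\le N$, and $nk\ge nDq/3$.
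\end{proof}

In this range of parameters, Theorems \ref{thm:main} and \ref{thm:lower} show that the worst-case number of calls for classes with $\Pi=1$ is $\Theta(nD\log N/\log(n+1))$. In the worst case, derivatives of an active selection function therefore save only a constant factor over function values. The next result shows that the perturbation in Theorem \ref{thm:local} cannot be omitted.

\begin{theorem}\label{thm:lowerlocal}
For $n\ge2$, there is a class of finite maxima of quadratic forms that satisfies Assumption \ref{A1} with $D=\Pi=1$ and $N=9^n$, on which finding a local minimizer in $B_1(0)$ requires at least $\frac12\exp(n/8)-1$ calls of the piece oracle.
\end{theorem}
\begin{proof}
Let $S$ be a maximal set of unit vectors with $|a^\top b|\le1/2$ for all distinct $a,b\in S$. Its points have mutual distance at least $1$, so $|S|\le3^n$. By maximality, the sets $\{x:|b^\top x|>1/2\}$, $b\in S$, cover the unit sphere. Each has normalized measure at most $2\exp(-n/8)$ (\cite{B97}, Lemma 2.2), so $|S|\ge\frac12\exp(n/8)$. By compactness, there is a $c>1/4$ such that the forms $q_b(x):=(b^\top x)^2-c\|x\|^2$ satisfy $\max_{b\in S}q_b(x)>0$ for all $x\ne0$.

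For $a\in S$ let $f_a:=\max_{b\ne a}q_b$. We encode $a$ by one parameter and interpolate the coefficients of the $|S|-1$ selection functions. This gives Example \ref{ex:family}(a) with a degree of at most $|S|^2\le 9^n$.

Since $f_a$ is homogeneous of degree two and $f_a(a)\le1/4-c<0$, every local minimizer $y$ of $f_a$ on $B_1(0)$ satisfies $y\ne0$ and $f_a(y)\le0$. So $a$ is the unique maximizer of $b\mapsto q_b(y)$. In particular, no two functions of the class share a local minimizer. An adversary answers a call at $x$ with a form $q_b$ for which $q_b(x)$ is maximal over $S$. This is a valid answer for all $a\ne b$. So each call excludes at most one function, and $|S|-1$ calls are needed.
\end{proof}

For the same class, Theorem \ref{thm:local} gives a local minimizer of $f^v$ from $O(n^2)$ function values for almost every $v$, however small.

\subsection{Functions without max-type structure}

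The convergence theory in \cite{G22} covers max-type functions and convex functions, and it fails for a maximum of minima of affine functions (\cite{G22}, Example 1). For exact termination, neither of the last two classes is tractable. Recall the Goldstein subdifferential $\partial_\eps f(y)=\conv\partial f(B_\eps(y))$. We call $y$ \emph{Goldstein $\eps$-critical} if $\dist(0,\partial_\eps f(y))\le\eps$. We call $f:\R^n\to\R$ \emph{normalized} if it is $1$-Lipschitz and $f(0)-\inf f\le1$.

\begin{theorem}\label{thm:nonmax}
Let $n=1$ and assume that the oracle returns the germ of $f$ at the queried point. There is a constant $s_0$ such that the following holds for functions of size at most $s_0$.
\begin{enumerate}[label=(\alph*)]
\item No bounded number of calls suffices to find an exact minimizer on $[0,1]$ of every convex piecewise quadratic function that is $2$-Lipschitz on $[0,1]$.
\item For $\eps\le1/6$, finding a Goldstein $\eps$-critical point of every normalized piecewise affine function requires $\log_2(1/\eps)-O(1)$ calls.
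\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we construct $K$ functions and $K$ disjoint closed intervals, one for each function. All solutions for a function lie in its interval. To the left of their intervals, all functions equal one common function, and likewise to the right. At each call, an adversary discards the interval that contains the queried point, if there is one, and keeps the intervals on the side that has more of them. After $q$ calls, at least $(K+1)2^{-q}-1$ functions remain. So $\log_2K-O(1)$ calls are needed.

(a) Let $\gamma:=4^{-K}$. For $a\in\{4^{-1},\dots,4^{-K}\}$, let $f_a(x):=\max\{-\gamma x,\,2ax-a^2\}$ for $x\le a$ and $f_a(x):=x^2$ for $x\ge a$. This function is convex, and its minimizer $a^2/(2a+\gamma)$ lies in the interval $[a/3,a]$. It equals $-\gamma x$ to the left of this interval and $x^2$ to the right. The number $K$ is arbitrary.

(b) Let $\gamma:=2\eps$. For $a\in9\eps\Z\cap[0,1]$, let
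\[
f_a(x):=\max\big\{\min\{-\gamma x,\ -\gamma a-(x-a)\},\ \gamma x-3\gamma\big\}.
\]
This function is normalized. It equals $-\gamma x$ for $x\le a$ and $\gamma x-3\gamma$ for $x\ge a+3\gamma$. So its Goldstein $\eps$-critical points lie in the interval $[a-\eps,a+7\eps]$. Here $K\ge1/(9\eps)$.
\end{proof}

The dependence on $\eps$ in (b) can be attained in every dimension, with a factor that is polynomial in the size. The proof again uses a majority vote, now on gradients instead of pieces.

\begin{theorem}\label{thm:lipschitz}
Let $\eps\in(0,1/2]$. Assume that the oracle returns $f(x)$ and, where it exists, $\nabla f(x)$. Given $s$ and $\eps$, a Goldstein $\eps$-critical point of every normalized function of size at most $s$ can be found with probability one using $\poly(s)\log(1/\eps)$ calls.
\end{theorem}
\begin{proof}
\textbf{Part 1:} For a function $g$ of size at most $s$ and a line with unit direction $u$, let $Z_g$ be the set of points on the line at which the derivative of $g$ along $u$ exists and is at most $-\eps/4$. By \ref{F:qe}, all such sets have at most $M=2^{\poly(s)}$ connected components. Let
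\[
q:=\lceil8\sqrt n/\eps\rceil,\qquad K:=\lceil113M/\eps\rceil,\qquad\mu:=\eps/(2qK),\qquad\eta:=\eps\mu/16.
\]
Draw $a$ uniformly from $[0,\mu]^n$ and let $G:=(a+\mu\Z^n)\cap B_{33/\eps}(0)$. With probability one, $f$ is differentiable at all points of $G$.

Consider the normalized functions $g$ of size at most $s$ that are differentiable on $G$. The \emph{label} of $g$ at $x\in G$ is the pair $(g(x)-g(0),\nabla g(x))$ with all entries rounded down to multiples of $\eta/\sqrt n$. So both rounding errors are at most $\eta$ in norm. There are $(2^{\poly(s)}/\eps)^{O(n)}$ pairs of a point and a label. For each shape (cf.\ the proof of Theorem \ref{thm:size}), having a given label at a given point is a condition on $\theta$ with a bounded number of quantifier blocks. By \ref{F:qe} and \ref{F:signs}, the logarithm of the number of labelings of $G$ is at most $\poly(s)\log(1/\eps)$.

Let $H$ contain one function for each labeling. We evaluate $f(0)$, and after each further call we delete the functions whose label differs from that of $f$. The set $H$ never becomes empty. So it suffices to show that $n+1$ calls either solve the problem or delete a third of $H$. If at some $x\in G$ no label is shared by more than two thirds of $H$, then one call at $x$ does this. Otherwise, let $(t_x,\xi_x)$ be the label of this majority at $x$. Let $y\in G$ minimize $t_x+\eps\|x\|/16$. Comparing with $x=a$ and using $t_y\ge-1-\eta$ gives $\|y\|\le32/\eps$.

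\textbf{Part 2:} We claim that $\conv\{\xi_x:x\in G\cap B_\eps(y)\}$ contains a vector of norm at most $\eps/2$. If not, there is a unit vector $e$ with $\xi_x^\top e<-\eps/2$ for all these $x$. Let $d\in\Z^n$ be a nearest integer vector to $qe$, and let $u:=d/\|d\|$ and $\ell:=\mu\|d\|$. Then $\|u-e\|\le\eps/8$ and $\mu\le\ell\le2q\mu$. The points $x_i:=y+i\mu d$, $i=0,\dots,K$, lie in $G\cap B_\eps(y)$. If $g\in H$ has the majority label at $x_i$, then
\[
\nabla g(x_i)^\top u\le-\eps/2+\eta+\eps/8\le-\eps/4,
\]
so $x_i\in Z_g$ for the line through these points.

For each $i<K$, more than a third of the functions in $H$ have the majority labels at both $x_i$ and $x_{i+1}$. In particular, $t_{x_{i+1}}-t_{x_i}\le\ell+2\eta\le2\ell$. For each $g$, at most $M$ of the segments $[x_i,x_{i+1}]$ have both endpoints in $Z_g$ without being contained in $Z_g$. By double counting, for all but at most $3M$ indices $i$, some $g\in H$ has both majority labels and satisfies $[x_i,x_{i+1}]\subseteq Z_g$. For these indices,
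\[
t_{x_{i+1}}-t_{x_i}\le-\eps\ell/4+2\eta\le-\eps\ell/8.
\]
Summation gives $t_{x_K}-t_y\le-K\eps\ell/8+7M\ell<-K\eps\ell/16$. Since $\|x_K-y\|=K\ell$, this contradicts the choice of $y$.

\textbf{Part 3:} By Carath\'eodory's theorem, at most $n+1$ of the vectors $\xi_x$ from Part 2 have a convex combination of norm at most $\eps/2$. We call the oracle at the corresponding points. If $f$ has the majority label at all of them, then $\dist(0,\partial_\eps f(y))\le\eps/2+\eta\le\eps$. Otherwise, more than two thirds of $H$ are deleted.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that finite termination for polynomial max-type functions does not require access to all selection functions. If the objective has a short description, then polynomially many exact function values determine an exact critical point, and after a generic linear perturbation on a semialgebraic body, an exact local minimizer. For parametric families of sufficiently large degree, we determined the worst-case number of calls up to a constant. For normalized Lipschitz functions of bounded size without max-type structure, the optimal number of calls grows like $\log(1/\eps)$.

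The following questions remain open:
\begin{itemize}
\item Algo.\ \ref{algo} stores all hypotheses. For concrete families, it would be interesting to know whether the majority model can be replaced by a model of polynomial size, so that the remaining cost lies in solving explicit smooth subproblems.
\item Our analysis uses exact function values in an essential way. We do not know which precision suffices to obtain an approximate critical point with the same number of calls.
\item Non-polynomial selection functions are close to their Taylor polynomials on small balls. A version of Lemma \ref{lem:sample} that tolerates this error could reduce the number of samples per step in the methods of \cite{G22,GU26} from $|I|$ to a polynomial in the length of a description.
\end{itemize}

\end{document}
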